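\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}

\begin{document}
\title[Many Dependent Brownian Risks without Ruin]{Order of the Minimal Cost of Many Dependent Brownian Risks without Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $d$ insurance funds driven by arbitrarily dependent Brownian motions. Each fund buys proportional or excess-of-loss reinsurance, no money can be moved between funds, and cash calls must keep all of them non-negative. The set-up cost of a call is a monotone submodular function of the set of funds served. We give a formula for the amount that set-up costs add to the minimal discounted cost, and an explicit policy that attains it. Both hold up to the cost of one call to all funds and a factor that depends only on a scale-free bound on the individual funds. The factor does not depend on $d$, the fund sizes, the set-up costs or the dependence. If the funds start from zero and share one Brownian motion and one normalized volatility, the problem reduces exactly to deterministic joint replenishment. For identical funds that start from zero and share a flat set-up cost, the added cost has order $d^{1/2}$ for a common risk and $d^{2/3}$ for independent risks. For any constant pairwise correlation in $(0,1)$ it lies between two powers of $d$ strictly inside this range.
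\end{abstract}
\maketitle

\section{Introduction}
This paper concerns a mutual insurer that runs many segregated funds. Each fund can cede risk to a reinsurer, and none may ever have a negative surplus. New money comes from cash calls. One call can serve several funds, which then share its set-up cost. We ask how much it costs to keep all the funds solvent, how the answer depends on the joint behavior of their risks, and how the calls should be coordinated. This is a regular-impulse control problem in $d$ dimensions with a state constraint.

The problem for one fund is well understood. Injections into a Brownian storage system go back to Harrison and Taylor \cite{HT}. Eisenberg and Schmidli \cite{ES} found the optimal reinsurance when injections have no set-up cost. Luo and Taksar \cite{LT}, whose model is our starting point, added the set-up cost. They showed that the value function is exponential, the optimal retention is constant, and a constant amount is injected at each visit to zero. Investment was treated by Zhou and Yuen \cite{ZY}, and a fixed cost of reinsurance by Federico et al.\ \cite{FFT}. Models with several lines, such as \cite{GSZ} and \cite{BDG}, let capital move between the lines and have no shared set-up cost.

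Shared set-up costs are the subject of joint replenishment theory. For constant deterministic demand, power-of-two schedules have nearly optimal average cost (Roundy \cite{R}), and this remains true for submodular set-up costs (Federgruen et al.\ \cite{FQZ}). For submodular costs and time-varying deterministic demand, the factor of Bosman and Olver \cite{BO} grows with the size of the problem; see \cite{LPZ} for special cases. For correlated Brownian demand, Ata et al.\ \cite{AEZ} compute policies numerically, without a performance guarantee. We know of no dimension-free estimate in the presence of a no-ruin constraint and controlled risk.

We study the \emph{frictional cost}, which is the minimal cost less the minimal cost without set-up costs. It is the part that coordination can affect, and it can be a vanishing fraction of the total. Theorem~\ref{main} expresses it as the expected value of a static set minimization, evaluated at the surpluses that the funds would have without set-up costs. The theorem allows every monotone submodular set-up cost and every dependence among the Brownian motions. It holds up to the cost of one call to all funds and a factor that depends only on the number $\Lambda$ in \eqref{Lambda}, which bounds two scale-free ratios of each fund. The policy that attains the bound uses no knowledge of the dependence.

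The formula shows that dependence changes the order of the cost. Take $d$ identical funds with zero initial surplus and a flat set-up cost. The frictional cost has order $d^{1/2}$ for a common risk and $d^{2/3}$ for independent risks, and these are the extreme cases. For a constant correlation in $(0,1)$ it differs from both by a power of $d$. In that case two classical tools, a fixed calendar of calls and the lower bound from a fixed split of the set-up cost \cite{AI}, are both off by a power of $d$. For independent risks, keeping the constant retention of \cite{LT} loses an unbounded factor.

Several ingredients are borrowed. Lemma~\ref{dual} is a form of martingale duality \cite{KS}. Nested calendars come from \cite{R,FQZ}. Serving a group once its members can pay for the order is the idea of the primal-dual method \cite{LRS}. We also use polymatroids \cite{E} and the Moreau envelope \cite{M}, whose interplay is surveyed in \cite{Ba}. The new steps are a split of the set-up cost that moves with the state and is controlled by It\^o's formula, and the use of full reinsurance to let a fund wait for a shared call.

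Section 2 sets up the model and Section 3 gives three lemmas on the cost. Section 4 treats arbitrary dependence. Section 5 gives an exact reduction for a common risk. The scaling laws are proved in Section 6.

\section{The Mathematical Model}
Write $[d]=\{1,\dots,d\}$, and $v(A)=\sum_{i\in A}v_i$ for a vector $v$. The filtration $\{\mathcal F_t\}$ satisfies the usual conditions, and each of $W^1,\dots,W^d$ is a standard $\{\mathcal F_t\}$-Brownian motion. Nothing is assumed about their joint law. In particular the correlations may be random and may change with time.

At \emph{retention} $u$, fund $i$ has drift $\mu_i(u)-\delta_i$ and volatility $\sigma_i(u)$, where $\delta_i>0$ is its \emph{liability rate}. With constants $\mu_i,\sigma_i>0$, we take
$$\mu_i(u)=\mu_iu,\qquad \sigma_i(u)=\sigma_iu,\qquad 0\le u\le1,$$
for \emph{proportional reinsurance}, and
$$\mu_i(u)=\mu_i\E[Z_i\wedge u],\qquad \sigma_i^2(u)=\sigma_i^2\E[(Z_i\wedge u)^2],\qquad 0\le u\le\infty,$$
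for \emph{excess-of-loss reinsurance} of a positive square-integrable claim $Z_i$. Different funds may use different types.

A \emph{policy} $\pi$ consists of predictable retentions $u^i_t$, stopping times $0\le\tau_1\le\tau_2\le\cdots$ tending to infinity, and nonzero $\mathcal F_{\tau_j}$-measurable injections $\xi_j\in[0,\infty)^d$. The $j$th call serves the set $A_j=\{i:\xi^i_j>0\}$. From $x\in[0,\infty)^d$ the surpluses evolve as
$$X^i_t=x_i+\int_0^t[\mu_i(u^i_v)-\delta_i]\,dv+\int_0^t\sigma_i(u^i_v)\,dW^i_v+\sum_{\tau_j\le t}\xi^i_j .$$
The \emph{cost} of the policy is
$$C^\pi(x)=\E\sum_{\tau_j<\infty}e^{-r\tau_j}\Big[K(A_j)+\sum_ic_i\xi^i_j\Big],$$
where $r>0$ and $c_i\ge1$. The \emph{set-up cost} $K$ is nondecreasing, $K(\emptyset)=0$, $K(\{i\})>0$, and
$$K(A\cup B)+K(A\cap B)\le K(A)+K(B).$$
Examples are a flat fee, a joint fee plus individual fees, and a concave increasing function of $|A|$. Put $\bar K=K([d])$. A policy is \emph{admissible} if its cost is finite and almost surely $X^i_t\ge0$ for all $i$ and $t$. The \emph{value function} $V(x)$ is the infimum of $C^\pi(x)$ over admissible policies.

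As in \cite{LT}, let $\beta_i$ be the positive root of
$$\min_u\{\tfrac12\beta^2\sigma_i^2(u)-\beta[\mu_i(u)-\delta_i]\}=r.$$
The minimum is attained at $u_i^*=\mu_i/(\beta_i\sigma_i^2)$, capped at $1$ in the proportional case. Define
$$s_i=\beta_i\sigma_i(u_i^*),\qquad b_i=\beta_i[\mu_i(u^*_i)-\delta_i]=\tfrac12s_i^2-r,\qquad w_i=c_i/\beta_i .$$
We call $s_i$ the \emph{normalized volatility}, and work with the normalized surplus $Y^i=\beta_iX^i$. Let $y_i=\beta_ix_i$ and
$$G^i_t=y_i+b_it+s_iW^i_t,\qquad R^i_t=G^i_t+\max_{v\le t}(G^i_v)^-,\qquad V_0(x)=\sum_iw_ie^{-y_i}.$$
Without set-up costs, $R$ is the optimal normalized surplus and $V_0$ is the value (see \cite{ES} and Remark~\ref{zero}). The \emph{frictional cost} is
$$F(x)=V(x)-V_0(x).$$
Our constants depend only on
\begin{equation}\label{Lambda}
\Lambda=\max_i\max\{\beta_i\delta_i/r,\ r/s_i^2\}.
\end{equation}
This number is unchanged when any fund is scaled in size. For proportional reinsurance with $u_i^*<1$ we have $s_i=\mu_i/\sigma_i$ and $\beta_i\delta_i=r+s_i^2/2$, so $\Lambda$ only compares the squared Sharpe ratios with $r$. Until Section 6, the symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on $\Lambda$.

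By changing the unit of time \emph{we assume from now on that $r=1$}. We write $T$ for an exponential time of rate $r=1$, independent of everything else, and $\|v\|^2=\sum_iw_iv_i^2$.

\section{Properties of the Cost Function}
Both types of reinsurance satisfy
\begin{equation}\label{tangent}
\mu_i(u)-s_i\sigma_i(u)\le\mu_i(u_i^*)-s_i\sigma_i(u_i^*)\quad\text{for all }u.
\end{equation}
In the proportional case the left side is $u(\mu_i-\beta_i\sigma_i^2u_i^*)$. The bracket is non-negative and vanishes unless $u_i^*=1$. In the excess-of-loss case the Cauchy--Schwarz inequality bounds the left side by $\E[(Z_i\wedge u)(\mu_i-\beta_i\sigma_i^2(Z_i\wedge u_i^*))]$. The second factor is non-negative and vanishes for $Z_i\ge u_i^*$, so this bound is largest at $u=u_i^*$, where it equals the right side.

Taking $u=0$ in \eqref{tangent} gives $\beta_i\delta_i\ge1+s_i^2/2$. Hence
\begin{equation}\label{bounds}
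\Lambda>1,\qquad \Lambda^{-1}\le s_i^2\le2\Lambda,\qquad |b_i|\le\Lambda .
\end{equation}

The first lemma removes the reinsurance from the problem. A \emph{reset sequence} consists of nondecreasing stopping times $\theta_k\to\infty$ and nonempty $\mathcal F_{\theta_k}$-measurable sets $B_k\subset[d]$. Its \emph{shadow surplus} $S$ starts at $y$ and has the increments of $G$, except that at the $k$th reset the coordinates in $B_k$ are replaced by their positive parts. Let $z_k\ge0$ be this jump. Simultaneous resets are performed in order. The jumps of $S^i$ up to time $t$ add up to at most $\max_{v\le t}(G^i_v)^-$, so $S\le R$. Put
$$q(z)=1-(1-z)e^z\ge z^2/2,\qquad z\ge0 .$$

\begin{lemma}\label{dual}
If $\pi$ is admissible and a reset sequence contains its calls $(\tau_j,A_j)$, then
$$C^\pi(x)-V_0(x)\ge\E\sum_je^{-\tau_j}K(A_j)+\E\sum_ke^{-\theta_k}\sum_iw_iq(z^i_k).$$
\end{lemma}
\begin{proof}
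Fix a fund and drop its index. Let $U_t=e^{-t-S_t}(1+S_t-Y_t)$. Then $U_{0-}=e^{-y}$, and $U_t\le e^{-t}$ because $Y\ge0$. Between resets, $de^{-t-S}=-se^{-t-S}dW$, so $U$ has drift
$$\beta e^{-t-S}[\mu(u^*)-s\sigma(u^*)-\mu(u_t)+s\sigma(u_t)]\ge0$$
by \eqref{tangent}. Consider a reset at time $\theta$ at which $Y$ jumps by $\Delta\ge0$ and $S$ by $z$. If $z>0$, then $U$ jumps by
$$e^{-\theta}[q(z)-\Delta+Y_{-}(e^z-1)]\ge e^{-\theta}[q(z)-\Delta].$$
If $z=0$, the jump is $-e^{-\theta-S}\Delta$. The same bound holds, since then $\Delta>0$ forces $S\ge0$. Localize, take expectations and use monotone convergence to get
$$\E\sum_je^{-\tau_j}\beta\xi_j\ge e^{-y}+\E\sum_ke^{-\theta_k}q(z_k).$$
Now multiply by $w=c/\beta$ and sum over the funds.
\end{proof}

\begin{lemma}\label{start}
If $x_i=0$, every admissible policy serves fund $i$ at time $0$. Consequently $F(0)\ge\bar K$.
\end{lemma}
\begin{proof}
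With $\vartheta=\mu_i/\sigma_i$ we have $\mu_i(u)\le\vartheta\sigma_i(u)$. Stop the process $e^{-\vartheta W^i_t-\vartheta^2t/2}(X^i_t+\delta_it)$ just before the first injection into fund $i$. It is a non-negative local supermartingale started at $0$, so it vanishes. The first injection therefore occurs at time $0$. The second claim follows from Lemma~\ref{dual}, since $K$ is subadditive.
\end{proof}

Put $\psi(y)=y-1+e^{-y}$. On $[0,\infty)$ it is increasing and $0\le\psi(y)\le y^2/2$.

\begin{lemma}\label{identity}
If $Y^i\ge0$ and fund $i$ uses only the retentions $u_i^*$ and $0$, then
$$\E\sum_je^{-\tau_j}\beta_i\xi^i_j=e^{-y_i}+\E\sum_je^{-\tau_j}\Delta_j\psi(Y^i)+(\beta_i\delta_i-1)\,\E\int_0^\infty e^{-t-Y^i_t}1_{\{u^i_t=0\}}dt,$$
where $\Delta_j$ denotes the jump at the $j$th call.
\end{lemma}
\begin{proof}
Apply It\^o's formula to $e^{-t-Y^i_t}$, which has no drift at retention $u_i^*$. Then use $\Delta_j\psi(Y^i)=\beta_i\xi^i_j+\Delta_je^{-Y^i}$.
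\end{proof}

\section{Solution up to a Constant Factor in the Case of Dependent Risks}
For $v\in[0,\infty]^d$ let $\widehat K(v)=\int_0^\infty K(\{i:v_i>t\})\,dt$ be the Lov\'asz extension of $K$. For $y\in[0,\infty)^d$ define
\begin{equation}\label{H}
H(y)=\min_{A\subset[d]}\big\{w(A)+\widehat K(y^{-2}1_{A^c})\big\},\qquad \HH(x)=\E H(R_T).
\end{equation}
Here $y^{-2}1_{A^c}$ has coordinates $y_i^{-2}$ outside $A$ and $0$ on $A$. The function $H$ is nonincreasing and at most $w([d])$.

One can read $H$ as a cost per unit of time. A fund in $A$ stops bearing risk, at a loss rate of order $w_i$. Any other fund must be served about $y_i^{-2}$ times per unit of time, and $\widehat K$ is the cost of doing so on nested calendars. For a flat fee $K$, unit weights and ordered coordinates $y_{(1)}\le\dots\le y_{(d)}<y_{(d+1)}=\infty$,
$$H(y)=\min_{0\le k\le d}\{k+K/y_{(k+1)}^2\}.$$

\subsection{The policy}
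For $n\ge0$ let $\varepsilon_n=2^{-n}/(2\Lambda)$ and $h_n=\varepsilon_n^2$. Then
\begin{equation}\label{scale}
\Lambda h_n\le\varepsilon_{n+1},\qquad h_n=4h_{n+1}.
\end{equation}
A \emph{period of order $n$} is an interval $I=[kh_n,(k+1)h_n)$, $k=0,1,\dots$, and $t_I$ is its left endpoint. For $n\ge1$ and $D\subset[d]$ put
$$\kappa_n(D)=\min_{B\subset D}\{K(B)+h_nw(D\setminus B)\}.$$
The next lemma is standard in polymatroid theory.

\begin{lemma}\label{rank}
The function $\kappa_n$ is nondecreasing and submodular. There is a largest minimizer $U_n(D)$, and it increases with $D$. If $i\in D\setminus U_n(D)$, then $\kappa_n(D)-\kappa_n(D\setminus\{i\})=h_nw_i$.
\end{lemma}
\begin{proof}
We have $\kappa_n(D)=h_nw(D)+\min_{B\subset D}k(B)$, where $k=K-h_nw$ is submodular. Let $B$ and $B'$ be minimizers for $D$ and $D'$. The inequality $k(B\cup B')+k(B\cap B')\le k(B)+k(B')$ shows that $\kappa_n$ is submodular. If $D\subset D'$, then $k(B\cap B')\ge k(B)$, so $B\cup B'$ is a minimizer for $D'$. This gives the existence and monotonicity of $U_n$. Testing with $B'\cap D$ gives $\kappa_n(D)\le\kappa_n(D')$. In the last claim, $U_n(D)$ is still a minimizer for $D\setminus\{i\}$.
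\end{proof}

Let $t$ lie in a period $I$ of order $n\ge1$, and set
$$D_n(t)=\{i:\ R^i_v\le\varepsilon_n\text{ for some }v\in[t_I,t]\}.$$
Write $D_I$ for the final value of this set on $I$. Fund $i$ is \emph{booked} for $I$ at time $t$ if $i\in U_n(D_n(t))$. Every fund is booked for every period of order $0$. By Lemma~\ref{rank} a booking lasts to the end of its period. There are no bookings of order $n\ge1$ when $h_nw([d])<\min_iK(\{i\})$.

Let $n_i(t)$ be the largest order for which fund $i$ is booked at time $t$, and call $f^i_t=\Lambda h_{n_i(t)}$ its \emph{floor}. The floor is adapted, right-continuous and piecewise constant. It can rise only at the end of a period for which the fund was booked.

The policy $\hat\pi$ applies three rules to each fund.
\begin{enumerate}
\item Outside pauses, use the retention $u_i^*$.
\item When $Y^i$ is at its floor at a time $\varsigma$ outside a pause, start a \emph{pause} of order $n=n_i(\varsigma)$. That is, use retention $0$ until the end $\varsigma'$ of the current period of order $n$.
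\item At time $0$, at the end of a pause, and whenever the floor rises outside a pause, raise $Y^i$ to $\max\{Y^i,R^i,f^i\}$. Then apply rule (2) if needed.
\end{enumerate}
Simultaneous injections form one call. All calls lie on a fixed grid, so they do not accumulate.

\subsection{The cost of the policy}
Write
$$\Sigma=\sum_{n\ge1}\ \sum_{I\text{ of order }n}e^{-t_I}\E\kappa_n(D_I).$$
For a period $I$ of order $n\ge1$, list the funds of $D_I$ by their times of entry $\eta_i$, breaking ties by index. Let $P_i$ be the set of predecessors of $i$. Define the \emph{share}
$$a^I_i=\kappa_n(P_i\cup\{i\})-\kappa_n(P_i),$$
and put $a_i^I=0$, $\eta_i=\infty$ for $i\notin D_I$. The share is non-negative and $\mathcal F_{\eta_i}$-measurable. By Lemma~\ref{rank},
\begin{equation}\label{shares}
a^I([d])=\kappa_n(D_I),\qquad a^I(B)\le\kappa_n(B)\quad\text{for all }B.
\end{equation}

\begin{lemma}\label{upper}
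Under $\hat\pi$ all surpluses stay non-negative, and $C^{\hat\pi}(x)-V_0(x)\lesssim\bar K+\Sigma$.
\end{lemma}
\begin{proof}
Outside pauses $Y^i\ge f^i$. A pause of order $n$ starts at level $\Lambda h_n$, lasts at most $h_n$, and lowers $Y^i$ at rate $\beta_i\delta_i\le\Lambda$. Hence $Y^i\ge0$. Also $Y^i\ge R^i$ outside pauses and at their starts. Indeed, rule (3) ensures this at time $0$ and after each pause, and at retention $u_i^*$ the difference $Y^i-R^i$ can decrease only when $R^i=0$.

Every injection after time $0$ occurs at the end of a period for which the fund was booked. Since $K$ is monotone and subadditive, and $K(U_n(D_I))\le\kappa_n(D_I)$, the expected discounted set-up cost is at most $\bar K/(1-e^{-h_0})+\Sigma$.

It remains to bound the last two terms in Lemma~\ref{identity}. An injection either brings $Y^i$ to its floor, and then a pause starts, or it ends a pause and brings $Y^i$ to $R^i$. Charge it to that pause. Consider a pause of order $n$ from $\varsigma$ to $\varsigma'$. By \eqref{scale},
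\begin{equation}\label{low}
R^i_\varsigma\le Y^i_\varsigma=\Lambda h_n\le\varepsilon_{n+1},
\end{equation}
so $\psi(R^i_\varsigma)\le\psi(Y^i_\varsigma)\le h_n/8$. Moreover $\psi'(0)=0$ and $\frac12s_i^2\psi''+b_i\psi'\le\frac12s_i^2\le\Lambda$. It\^o's formula therefore gives
$$\E[\psi(R^i_{\varsigma'})\mid\mathcal F_\varsigma]\le h_n/8+\Lambda h_n .$$
The integral in Lemma~\ref{identity} contributes at most $\Lambda h_ne^{-\varsigma}$. The conditional expected charge of the pause to $C^{\hat\pi}-V_0$ is thus at most $3\Lambda w_ih_ne^{-\varsigma}$.

Let $I$ be the period of order $n+1$ that contains $\varsigma$. By \eqref{low}, $i\in D_{n+1}(\varsigma)$. By the definition of $n$, fund $i$ is not booked for $I$ at time $\varsigma$. Since $P_i\subset D_{n+1}(\varsigma)\setminus\{i\}$, Lemma~\ref{rank} gives $a_i^I\ge h_{n+1}w_i$. The charge is therefore at most $12\Lambda e^{-t_I}a^I_i$. The pause lasts at least to the end of $I$, so different pauses of a fund give different periods $I$. By \eqref{shares} the expected charges add up to at most $12\Lambda\Sigma$.
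\end{proof}

\begin{lemma}\label{annulus}
$\Sigma\lesssim\HH(x)$.
\end{lemma}
\begin{proof}
Let $B_n(t)=\{i:\varepsilon_n<R^i_t\le2\varepsilon_n\}$. Take a period $I$ of order $n$ and $t\in I+2h_n$. On $\{\eta_i<\infty\}$ we claim that
$$\PP(i\in B_n(t)\mid\mathcal F_{\eta_i})\gtrsim1 .$$
By the strong Markov property and scaling, the left side is the probability that a reflected Brownian motion started in $[0,1]$ lies in $(1,2]$ at a given time in $[1,3]$. By \eqref{bounds} its drift lies in $[-\frac12,\frac12]$ and its variance in $[\Lambda^{-1},2\Lambda]$. The probability is positive and continuous on this compact set of parameters, which proves the claim.

Since $a_i^I$ is $\mathcal F_{\eta_i}$-measurable, \eqref{shares} now gives
$$\E\kappa_n(D_I)=\sum_i\E a_i^I\lesssim\E a^I(B_n(t))\le\E\kappa_n(B_n(t)).$$
No independence has been used. Averaging over $t$ and summing over $I$, we obtain
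$$\Sigma\lesssim\E\int_0^\infty e^{-t}\sum_{n\ge1}h_n^{-1}\kappa_n(B_n(t))\,dt .$$
Fix $t$ and a set $A$, and let $v=R_t^{-2}1_{A^c}$. Then
$$h_n^{-1}\kappa_n(B_n)\le w(B_n\cap A)+h_n^{-1}K(B_n\setminus A).$$
The sets $B_n$ are disjoint, so the first terms add up to at most $w(A)$. On $B_n\setminus A$ we have $v_i\ge1/(4h_n)$, and hence
$$h_n^{-1}K(B_n\setminus A)\le\frac{16}3\int_{1/(16h_n)}^{1/(4h_n)}K(\{i:v_i>l\})\,dl .$$
These intervals do not overlap, so the second terms add up to at most $\frac{16}3\widehat K(v)$. Minimize over $A$.
\end{proof}

These two lemmas and the verification theorem below give the main result.

\begin{theorem}\label{main}
In the model of Section 2 there is a constant $\Gamma$, depending only on $\Lambda$, such that for all $x\in[0,\infty)^d$ the policy $\hat\pi$ is admissible and
$$\Gamma^{-1}\HH(x)-\bar K\ \le\ F(x)\ \le\ C^{\hat\pi}(x)-V_0(x)\ \le\ \Gamma\,(\HH(x)+\bar K).$$
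For funds that start from zero,
$$F(0)\ \asymp\ C^{\hat\pi}(0)-V_0(0)\ \asymp\ \bar K+\E H(R_T).$$
\end{theorem}
\begin{proof}
Admissibility and the upper bound follow from Lemmas~\ref{upper} and~\ref{annulus}. The lower bound is Theorem~\ref{ver}. For $x=0$ use also Lemma~\ref{start}.
\end{proof}

\begin{remark}\label{zero}
Multiply $K$ by a factor tending to $0$. Then $\HH(x)\to0$ by dominated convergence, while $F\ge0$ by Lemma~\ref{dual}. So $V\to V_0$, and the ratio $C^{\hat\pi}/V$ of total costs tends to $1$.
\end{remark}

\begin{remark}
The policy uses the observed paths of the $W^i$ and the parameters of the separate funds, but not the joint law. The same rules therefore satisfy the theorem under every dependence.
\end{remark}

\subsection{Verification Theorem}
We do not solve the quasi-variational inequalities. We use instead a convex function whose drift dominates $H$ for every correlation matrix, and whose jumps are paid for by the calls. Let
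$$\mathcal P=\{a\in[0,\infty)^d:\ a(B)\le K(B)\text{ for all }B\}.$$
Edmonds' theorem \cite{E} states that $\widehat K(v)=\max_{a\in\mathcal P}a\cdot v$ for $v\in[0,\infty)^d$. For $t>0$ put
$$g(t)=\log(1+1/t),\qquad p(t)=-g'(t)=\frac1{t(1+t)} .$$
Then $g''\ge p^2$, $tp(t)\le1$ and $g(t)\le1/t\le1+p(t)$. Applying $g$ coordinatewise, define for $y\in\mathbb R^d$
$$\Phi(y)=\min_{\zeta\in(0,\infty)^d}\big\{\widehat K(g(\zeta))+\tfrac12\|\zeta-y\|^2\big\}\ \ge 0 .$$
The function $\widehat K(g(\zeta))$ is convex and tends to infinity at the boundary of the orthant, and $\Phi$ is its Moreau envelope. Thus the minimizer $\zeta=\zeta(y)$ is unique and Lipschitz in $y$, and $\Phi$ is convex with $\partial_i\Phi=w_i(y_i-\zeta_i)$; see \cite{M}.

Write $p_i=p(\zeta_i)$. Since $\widehat K(g(\cdot))$ is a maximum of finitely many smooth convex functions, the optimality condition gives $a=a(y)\in\mathcal P$ with
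\begin{equation}\label{foc}
a\cdot g(\zeta)=\widehat K(g(\zeta)),\qquad w_i(\zeta_i-y_i)=a_ip_i .
\end{equation}
This vector is the state-dependent split of the set-up cost. By the second identity it is continuous in $y$. The first identity, written as an integral over level sets, forces $a(B)=K(B)$ for every set $B=\{i:\zeta_i\le t\}$. Hence
\begin{equation}\label{chain}
\widehat K(\phi(\zeta))=a\cdot\phi(\zeta)\quad\text{for every nonincreasing }\phi\ge0 .
\end{equation}
Define
$$J(y)=\sum_ia_ip_i^2,\qquad m_i(y)=\tfrac12\min\{w_i,a_ip_i^2\},\qquad \OO=\{y:\ (w_i(y_i^-)^2)_{i\le d}\in\mathcal P\}.$$

\begin{lemma}\label{Phi}
The following hold.
\begin{enumerate}
\item[(i)] $H(y^+)\le12(\bar K+J(y))$ for all $y$.
\item[(ii)] $D^2\Phi\ge\operatorname{diag}(m_1,\dots,m_d)$ almost everywhere, and $\sum_im_i\ge J/6$ on $\OO$.
\item[(iii)] $\Phi+\sum_i|\partial_i\Phi|\le\frac52\bar K+2\sqrt{\bar KJ}$ on $\OO$.
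\item[(iv)] If $z=y^-1_B$, then $\Phi(y)-\Phi(y+z)\le K(B)+\|z\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $A=\{i:y_i\le\zeta_i/2\}$. On $A$, \eqref{foc} gives $w_i\le2a_i\zeta_i^{-2}$. Outside $A$, $y_i^{-2}\le4\zeta_i^{-2}$. By \eqref{chain},
$$H(y^+)\le6\sum_ia_i\zeta_i^{-2}\le12\sum_ia_i(1+p_i^2).$$

(ii) Fix $y$, freeze $a=a(y)$, and let
$$\varphi_i(t)=\inf_{l>0}\{a_ig(l)+\tfrac12w_i(l-t)^2\}.$$
Then $\Phi(y')\ge\sum_i\varphi_i(y'_i)$ for all $y'$, with equality at $y$ by \eqref{foc}. Each $\varphi_i$ is smooth near $y_i$, and
$$\varphi_i''(y_i)=\frac{w_ia_ig''(\zeta_i)}{w_i+a_ig''(\zeta_i)}\ge m_i(y).$$
(If $a_i=0$, then $y_i=\zeta_i>0$ and $\varphi_i$ vanishes near $y_i$.) This proves the first claim wherever $\Phi$ is twice differentiable. Next,
$$a_ip_i^2=w_ip_i(\zeta_i-y_i)\le w_i(1+p_iy_i^-)\le\tfrac32w_i+\tfrac12w_i(y_i^-)^2p_i^2 ,$$
so $3m_i\ge a_ip_i^2-\frac12w_i(y_i^-)^2p_i^2$. On $\OO$, Edmonds' theorem and \eqref{chain} give $\sum_iw_i(y_i^-)^2p_i^2\le\widehat K(p^2)=J$. Summing over $i$ proves the second claim.

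(iii) We have $\sum_i|\partial_i\Phi|=\sum_ia_ip_i\le\sqrt{\bar KJ}$ and $a\cdot g(\zeta)\le\bar K+\sum_ia_ip_i$. By \eqref{foc},
$$\|\zeta-y\|^2=\sum_ia_ip_i(\zeta_i-y_i)\le\bar K+\sum_iw_i(\zeta_i-y_i)y_i^-\le\bar K+\tfrac12\|\zeta-y\|^2+\tfrac12\|y^-\|^2 .$$
On $\OO$ we have $\|y^-\|^2\le\bar K$, so $\|\zeta-y\|^2\le3\bar K$.

(iv) Let $\zeta'$ and $a'$ correspond to $y'=y+z$. If $z_i>0$, then $y_i'=0$, and \eqref{foc} gives $w_i(\zeta_i')^2\le a_i'$. Using $\zeta'$ in the definition of $\Phi(y)$, we get
$$\Phi(y)-\Phi(y')\le\sum_iw_i\zeta_i'z_i+\tfrac12\|z\|^2\le\tfrac12a'(B)+\|z\|^2 ,$$
and $a'(B)\le K(B)$.
\end{proof}

\begin{theorem}\label{ver}
Every admissible policy satisfies $\HH(x)\lesssim\bar K+C^\pi(x)-V_0(x)$.
\end{theorem}
\begin{proof}
Build a reset sequence forward in time. It contains the calls of $\pi$. In addition, whenever a nonempty set $B$ satisfies
$$\sum_{i\in B}w_i((S^i_t)^-)^2=K(B),$$
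reset the first such $B$ in a fixed order, and repeat if necessary. An added reset has $\|z\|^2=K(B)\ge\min_iK(\{i\})$. As $S\le R$, these resets cannot accumulate. By construction $S$ stays in $\OO$. By Lemma~\ref{dual},
\begin{equation}\label{paid}
\begin{split}
Q&:=\E\sum_ke^{-\theta_k}[K(B_k)+\|z_k\|^2]\\
&\le\E\sum_je^{-\tau_j}K(A_j)+2\E\sum_ke^{-\theta_k}\|z_k\|^2\le4(C^\pi(x)-V_0(x)).
\end{split}
\end{equation}
In particular $\E\sum_ke^{-\theta_k}<\infty$.

By Lemma~\ref{Phi}(ii) and (iii), $J$, $\Phi$ and $\nabla\Phi$ are bounded on $\OO$. Since $\nabla\Phi$ is Lipschitz, $\Phi$ and $\nabla\Phi$ are bounded within unit distance of $\OO$. Convolve $\Phi$ and the $m_i$ with a smooth probability kernel of small support. This preserves the Hessian inequality in (ii). The matrix $d\langle S\rangle$ is positive semidefinite with diagonal $s_i^2dt$, so the second-order term in It\^o's formula is at least $\frac12\sum_is_i^2m_i\,dt$ for the smoothed functions, whatever the correlations are. Take expectations, remove the smoothing by dominated convergence, and use (iv). The result is
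$$\E e^{-t}\Phi(S_t)\ge\Phi(y)+\E\int_0^te^{-v}\Big[\tfrac12\sum_is_i^2m_i+b\cdot\nabla\Phi-\Phi\Big](S_v)\,dv-Q .$$
By \eqref{bounds}, (ii) and (iii), the bracket is at least
$$\frac J{12\Lambda}-\Lambda\Big(\frac52\bar K+2\sqrt{\bar KJ}\Big)\ge\frac J{24\Lambda}-27\Lambda^3\bar K .$$
Letting $t\to\infty$ gives $\E J(S_T)\lesssim\bar K+Q$. Finally $R\ge S^+$, so $H(R_T)\le12(\bar K+J(S_T))$ by (i). Combine this with \eqref{paid}.
\end{proof}

\section{Exact Reduction in the Case of a Common Risk}
Suppose that $W^i=W$ and $s_i=s$ for all $i$. This holds, for instance, when the funds carry shares of one portfolio under proportional reinsurance and all $u_i^*<1$. Their sizes, liabilities and costs may differ.

A \emph{schedule} is a deterministic sequence of dates $0\le t_1\le t_2\le\cdots\to\infty$ and orders $v_k\in[0,\infty)^d$ such that $\sum_{t_k\le t}v_k^i\ge t$ for all $t\ge0$ and all $i$. Let
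$$\mathcal J=\inf\sum_ke^{-t_k}[K(\operatorname{supp}v_k)+w\cdot v_k],$$
the infimum being over schedules. This is the value of the discounted joint replenishment problem with unit demand rates. Put $L_t=(1-s^2/2)t-sW_t$, so that $G^i=-L$ when $x=0$ and $e^{L_t-t}$ is a martingale.

\begin{theorem}\label{common}
If $W^i=W$ and $s_i=s$ for all $i$, then $V(0)=\mathcal J$. Each schedule yields an admissible policy of the same cost: keep the retentions $u_i^*$, and inject $(v_k^i/\beta_i)_{i\le d}$ when $L$ first reaches $t_k$.
\end{theorem}
\begin{proof}
Under this policy $Y^i_t\ge\max_{v\le t}L_v-L_t\ge0$. The passage time $\tau$ of $L$ to $t_k$ satisfies $\E e^{-\tau}=e^{-t_k}$. Hence the costs agree, and $V(0)\le\mathcal J$.

Conversely, let $\pi$ be admissible from $0$ and fix $h>0$. Add a reset of $[d]$ at time $h$, after all calls with $\tau_j\le h$. Let $\mathbb Q$ have density $e^{L_h-h}$ on $\mathcal F_h$. Keeping only the terms up to this reset in Lemma~\ref{dual}, we get $C^\pi(0)\ge\E^{\mathbb Q}\Xi$, where
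$$\Xi=\sum_{\tau_j\le h}e^{-L_{\tau_j}}K(A_j)+\sum_iw_i\Big[1+\sum_{\theta_k\le h}e^{-L_{\theta_k}}q(z_k^i)\Big].$$
Fix a path and a fund. Let $0=l_0<\dots<l_m$ be the successive values of $S^i+L$ up to time $h$. For $k\ge1$, $l_k$ is the value of $L$ at the reset that produced it, and $l_m\ge L_h^+$. The bracket equals
$$1+\sum_{k=1}^me^{-l_k}q(l_k-l_{k-1})=e^{-l_m}+\sum_{k=1}^m(l_k-l_{k-1})e^{-l_{k-1}} .$$
For each fund, order the amount $l_k-l_{k-1}$ at date $l_{k-1}$, for $1\le k\le m$. Each of these dates is the value of $L$ at a true call that serves the fund; for $l_0$ this is Lemma~\ref{start}. So these orders, sorted by date, cost at most $\Xi$. They cover all demand up to date $L_h^+$. Appending any schedule delayed by $L_h^+$ gives a schedule, and hence $\mathcal J\le\Xi+e^{-L_h^+}\mathcal J$. Since $\E^{\mathbb Q}e^{-L_h}=e^{-h}$, we obtain $C^\pi(0)\ge(1-e^{-h})\mathcal J$. Let $h\to\infty$.
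\end{proof}

\begin{remark}
For a flat fee $K$, nothing is lost by serving every fund at every date. The funds then act as one fund of weight $\bar w=w([d])$, and by \cite{LT} the value $V(0)$ is the root $\alpha>\bar w$ of $\alpha=K+\bar w+\bar w\log(\alpha/\bar w)$.
\end{remark}

\section{Examples and Conclusions}
In the examples there are $d$ funds with the same fixed parameters, $x=0$, and $K(A)=K|A|^\gamma$ for $A\neq\emptyset$, where $K>0$ and $0\le\gamma<1$. We drop the index from $s,b,w,u^*$ and write $F_d=F(0)$. Hidden constants may now depend on all fixed parameters, but not on $d$. The risks are called \emph{independent} if $(W^i)$ is a standard $d$-dimensional $\{\mathcal F_t\}$-Brownian motion.

We use three standard facts. The variable $R^i_t$ has the law of $\max_{v\le t}G^i_v$. Its density is $\lesssim1+t^{-1/2}$. The variable $R^i_T$ is exponential.

Let $N(\varepsilon)$ count the coordinates of $y$ that are at most $\varepsilon$. Then
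\begin{equation}\label{count}
\min\{N(\varepsilon),N(\varepsilon)^\gamma\varepsilon^{-2}\}\lesssim H(y)\lesssim N(\varepsilon)+\int_\varepsilon^\infty N(l)^\gamma l^{-3}\,dl .
\end{equation}
For the upper bound take $A=\{i:y_i\le\varepsilon\}$ in \eqref{H}. For the lower bound, note that any $A$ either contains or omits at least half of these coordinates.

\begin{example}\label{e1}
\emph{For every dependence,
$$d^{(1+\gamma)/2}\lesssim F_d\lesssim d^{2/(3-\gamma)} .$$
A common risk attains the lower order, and independent risks attain the upper order.}
\end{example}
\begin{proof}
Apply Theorem~\ref{main} and \eqref{count} with $y=R_T$. The term $\bar K$ is of smaller order. We have $\E N(l)\asymp d\min\{l,1\}$, so Jensen's inequality gives $\E H\lesssim d\varepsilon+d^\gamma\varepsilon^{\gamma-2}$. The choice $\varepsilon=d^{-(1-\gamma)/(3-\gamma)}$ proves the upper bound. For independent risks, given any value of $T$ in $[1,2]$, $N(\varepsilon)$ is binomial with mean $\asymp d\varepsilon\ge1$. So $N(\varepsilon)\gtrsim d\varepsilon$ with probability bounded below, and the left side of \eqref{count} gives the same order.

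For $\varepsilon=d^{-(1-\gamma)/2}$ the left side of \eqref{count} equals $N(\varepsilon)$, which proves the general lower bound. For a common risk $H(R_T)\lesssim\min\{d,d^\gamma(R_T^1)^{-2}\}$, whose mean has that order.
\end{proof}

\begin{example}\label{e2}
\emph{Let $\gamma=0$ and $W^i=\sqrt\rho\,B+\sqrt{1-\rho}\,B^i$, where $0<\rho<1$ and $B,B^1,\dots,B^d$ are independent Brownian motions. Put $\nu=\pi/\arccos(-\rho)\in(1,2)$, where here $\pi=3.14\ldots$ As $d\to\infty$,
$$d^{\nu/(1+\nu)-o(1)}\le F_d\le d^{24/(36+\rho)+o(1)} .$$
Both exponents lie strictly between $1/2$ and $2/3$.}
\end{example}
\begin{proof}
By time reversal, the vector $R_t$ has the law of $M_t=(\max_{v\le t}G^i_v)_{i\le d}$. Since $H(M_t)$ decreases in $t$, we have $F_d\asymp1+\int_0^1\E H(M_t)\,dt$. A Girsanov transformation of $B$ alone removes all the drifts on $[0,1]$. Its density and the reciprocal have all moments finite, and these do not depend on $d$. As $0\le H\le wd$, H\"older's inequality shows that the transformation changes $1+\E H(M_t)$ by a factor $d^{o(1)}$, uniformly in $t\le1$. Without drift we can use Brownian scaling and
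$$H(y)\le H(\sqrt t\,y)\le\min\{wd,H(y)/t\},\qquad t\le1.$$
Thus $F_d=d^{o(1)}(1+\E H(M))$, where $M^i=\max_{t\le1}W^i_t$. From now on $N(\varepsilon)$ refers to $M$.

\emph{Lower bound.} A planar Brownian motion started at a fixed point of a wedge of angle $\omega$ stays in it until time $t$ with probability $O(t^{-\pi/(2\omega)})$; see \cite{BS}. With $\omega=\arccos(-\rho)$ this gives $\PP(M^1\le\varepsilon,M^2\le\varepsilon)\lesssim\varepsilon^\nu$. So for $\varepsilon\le1$ we have $\E N\asymp d\varepsilon$ and $\E N^2\lesssim d\varepsilon+d^2\varepsilon^\nu$. Use $\min\{N,\varepsilon^{-2}\}\ge N-\varepsilon^2N^2/4$ in \eqref{count}, and take $\varepsilon$ to be a small multiple of $d^{-1/(1+\nu)}$. This yields $\E H(M)\gtrsim d^{\nu/(1+\nu)}$.

\emph{Upper bound.} Using \eqref{count} at the first $n\ge0$ with $N(2^{-n})\le4^n$, we get
\begin{equation}\label{dyadic}
H(M)\lesssim1+\sum_{n\ge1}\min\{N(2^{-n}),4^n\}.
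\end{equation}
Fix $n\ge1$ and put $\varepsilon=2^{-n}$, $\ell=\log4^n$, $\vartheta=\sqrt\rho/6$ and $\chi=\rho/3$. The variable $\Theta=\int_{\varepsilon^2}^1t^{-1/2}dB_t$ is centered normal with variance $\ell$. By Girsanov's theorem and scaling,
$$\E[N(\varepsilon)e^{\vartheta\Theta}]=d\,e^{\vartheta^2\ell/2}\,\PP(Z_t\ge0\text{ for }t\le e^\ell),\qquad Z_t=1-W^1_t-\chi(\sqrt t-1)^+ .$$
We use the usual logarithmic time change. For $v\ge0$, the process $U_v=e^{-v/2}Z_{e^v}$ has unit volatility and drift $-(U_v+\chi)/2$. For $\phi(u)=u+\chi u^2/4$ and $u\ge0$,
$$\tfrac12\phi''-\tfrac12(u+\chi)\phi'+(\tfrac12+\tfrac\chi4)\phi\le-\tfrac\chi4(1-u/2)^2\le0 .$$
So the mean of $\phi(U_{\ell-1})$ on survival is $\lesssim e^{-(1/2+\chi/4)\ell}$. From level $u$, the probability that $U$ survives one more unit of time is $\lesssim u\le\phi(u)$. The probability above is therefore $\lesssim e^{-(1/2+\chi/4)\ell}$. By H\"older's inequality,
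$$\E\min\{N,4^n\}\le e^{\ell/3}\E N^{2/3}\le e^{\ell/3}(\E Ne^{\vartheta\Theta})^{2/3}(\E e^{-2\vartheta\Theta})^{1/3}\lesssim d^{2/3}4^{-n\rho/36}.$$
Each term of \eqref{dyadic} is also at most $4^n$. Summing the smaller of the two bounds gives $\E H(M)\lesssim d^{24/(36+\rho)}$.
\end{proof}

\begin{remark}
In Example~\ref{e2}, split $K$ into fixed shares $k_i$ and add the one-fund values of \cite{LT}. The resulting lower bound for $F_d$ is $\lesssim\sum_i\sqrt{k_i}\lesssim d^{1/2}$. On the other hand, a policy whose call times are deterministic has $C^\pi-V_0\gtrsim d^{2/3}$. To see this, run fund $i$ in the $i$th of $d$ independent copies of the whole model. The cost does not increase, and Example~\ref{e1} applies. Both tools thus miss $F_d$ by a power of $d$.
\end{remark}

\begin{example}
\emph{Let $\gamma=0$ and let the risks be independent. For large $d$, every admissible policy with $u^i\equiv u^*$ for all $i$ has
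$$C^\pi(0)-V_0(0)\gtrsim d^{2/3}(\log d)^{1/3},$$
whereas $F_d\asymp d^{2/3}$.}
\end{example}
\begin{proof}
Write $F^\pi=C^\pi(0)-V_0(0)$ and $\varepsilon=(d^{-1}\log d)^{1/3}$. Let $N_t$ count the funds with $Y^i_t<\varepsilon$, and put $\phi(y)=\frac12((\varepsilon-y)^+)^2$. By It\^o's formula,
$$-\E\sum_je^{-\tau_j}\Delta_j\phi(Y^i)\le\varepsilon^2/2+(s^2/2+|b|)\,\PP(Y^i_T<\varepsilon).$$
Integrate the inequality $\varepsilon\le2\psi'-\phi'$ over each injection, and sum over calls and funds. By Lemma~\ref{identity},
$$d\varepsilon\le2F^\pi/w+d\varepsilon^2/2+(s^2/2+|b|)\,\E N_T .$$
So either $F^\pi\gtrsim d\varepsilon$, which is the claim, or $\E N_T\gtrsim d\varepsilon$. Assume the latter.

Since $Y^i\ge R^i$, the count $N_t$ is at most a binomial variable with mean $\lesssim d\varepsilon(1+t^{-1/2})$. Hence $\E N_T^{3/2}\lesssim(d\varepsilon)^{3/2}$, and H\"older's inequality gives $\PP(N_T\ge d^{1/2})\gtrsim1$ for large $d$.

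Let $h=16\varepsilon^2/(s^2\log d)$. Given $\mathcal F_t$, the events $\{G^i_{t+h}-G^i_t<-\varepsilon\}$ are independent, each with probability at least $d^{-1/4}$ for large $d$. So on $\{N_t\ge d^{1/2}\}$ a call occurs in $(t,t+h]$ with conditional probability at least $1/2$. Therefore
$$1\lesssim\PP(\text{a call occurs in }(T,T+h])\le(e^h-1)\,\E\sum_je^{-\tau_j}.$$
By Lemma~\ref{dual}, $F^\pi\gtrsim1/h\asymp d\varepsilon$.
\end{proof}

We have determined the order of the frictional cost for any number of dependent Brownian risks, up to one call to all funds and with constants that depend only on $\Lambda$. The cost is governed by how often funds are close to ruin together. Among identical funds, simultaneous distress is the cheapest case, because one call serves everyone, and independence is the most expensive. Reinsurance also acquires a role that it lacks for a single fund, since it lets a fund wait for a call that others will share.

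The constant $\Gamma$ given by the proofs is large, and we have not found the exactly optimal policy for general dependence. The exact exponent in Example~\ref{e2} also remains open, as do versions of Theorem~\ref{main} with dividends or with compound Poisson claims.

\end{document}
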